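\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\To}{\rightrightarrows}
\newcommand{\ve}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\Sk}{\mathcal S}
\newcommand{\Ho}{\mathcal H}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
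\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Monotone Operators with Small Enlargements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A maximally monotone operator whose domain has interior points is
non-enlargeable exactly when it is a skew linear operator plus a constant.
We ask whether an operator with a small enlargement must be close to one of
these. In every Banach space $X$ we show that this is equivalent to an
inequality of Korn type. If $X$ has the bounded approximation property and is
isomorphic to its square, it is equivalent to the splitting of all twisted
sums of $X^*$ and $X$. The answer is positive in every $L^1$-space, and
negative in $c_0$ and in every infinite-dimensional space of nontrivial type.
The best constant has order $\log n$ in Euclidean $n$-space, and order
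$\sqrt n$ in the worst $n$-dimensional normed space. We also construct a
Lipschitz monotone operator on $\ell^2$ whose enlargements have compact
values, but which is nowhere a compact perturbation of a linear operator.
\end{abstract}

\section{Introduction}

The enlargement $A_\ve$ of a maximally monotone operator $A\colon X\To X^*$,
introduced by Burachik, Iusem and Svaiter \cite{BIS}, consists of the pairs
that satisfy the monotonicity inequality against $A$ up to an error $\ve$.
Some operators gain nothing from this relaxation. These non-enlargeable
operators were studied by Burachik and Iusem \cite{BI} and by Svaiter
\cite{Sv10}, mainly in reflexive spaces, and by Borwein, Burachik and Yao
\cite{BBY} in general Banach spaces. When the domain has interior points, they
are the skew linear operators plus constants. More recently, Armeniakos and
Daniilidis \cite{AD} have examined the wider class of operators with a single
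convex representation.

All of these results concern exact equalities. For a continuous linear
monotone operator there is also a quantitative statement. By the formula in
\cite[Proposition~4.13]{BBY}, the set $A_\ve(x)-Ax$ has radius
$2\sqrt{\ve\|A_+\|}$, where $A_+$ is the symmetric part of $A$. So the size of
the enlargement controls the distance from $A$ to the non-enlargeable operator
$A-A_+$, with the same constant in all Banach spaces. This suggests a question
that does not seem to have been considered:
\begin{quote}
\emph{If a maximally monotone operator, linear or not, has a small
enlargement, must it be close to a non-enlargeable operator?}
\end{quote}
Definition~\ref{d:kappa} makes the question precise. It attaches to $X$ a
constant $\kappa(X)\in[0,+\infty]$, which is finite when the answer is yes.

Our first goal is to characterize the spaces with $\kappa(X)<+\infty$ (see
Section~\ref{s:stab}). Theorem~\ref{t:main} shows that $\kappa(X)$ is
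comparable to the best constant in an inequality of Korn type, in which
monotonicity plays no part. When this constant is infinite, the size of an
enlargement gives no bound at all on the distance to the non-enlargeable
operators (Corollary~\ref{c:dich}). The obstruction is homological. For a
space that has the bounded approximation property and is isomorphic to its
square, Theorem~\ref{t:ext} gives
\[
\kappa(X)<+\infty\quad\Longleftrightarrow\quad\Ext(X,X^*)=0.
\]

Our second goal is to estimate $\kappa(X)$ in concrete spaces (see
Corollary~\ref{c:L1} and Section~\ref{s:growth}). Every $L^1$-space has
$\kappa\le13$, whereas $\kappa=+\infty$ in $c_0$ and in every
infinite-dimensional superreflexive space. Thus $\ell^1$ behaves well here and
Hilbert space does not, which is unusual in monotone operator theory. The
constant has order $\log n$ in $\ell_p^n$ for $2\le p<\infty$, and its
supremum over all $n$-dimensional spaces has order $\sqrt n$. Finally,
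Example~\ref{e:compact} shows that the answer remains negative in $\ell^2$
when ``small'' is read as ``compact''.

The closest earlier result lies outside monotone operator theory. Continuing
work of John \cite{John}, Kalton \cite{Ka03} proved that an
$\ve$-quasi-isometry of the Euclidean unit ball of $\RR^n$ lies within
$C\ve(1+\log n)$ of an affine isometry, and that this is sharp. The Euclidean
case of our estimate is an infinitesimal counterpart of his theorem. Its two
main tools, the Kalton--Peck map \cite{KP} and the dyadic argument of Enflo,
Lindenstrauss and Pisier \cite{ELP}, are standard for twisted Hilbert spaces.
Other borrowed ideas are credited where they are used.

\section{Technical Preliminaries}

Let $X$ be a nonzero real Banach space, with dual $X^*$, pairing
$\scal\cdot\cdot$ and closed unit ball $B_X$. We write $\gra A$ and $\dom A$
for the graph and the domain of $A\colon X\To X^*$. For $z=(x,x^*)$ and
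$w=(y,y^*)$ in $X\times X^*$, put
\[
c(z):=\scal x{x^*},\qquad [z,w]:=\scal x{y^*}+\scal y{x^*}.
\]
Then $c(z-w)=c(z)+c(w)-[z,w]$, and $A$ is \emph{monotone} if $c(z-w)\ge0$ for
all $z,w\in\gra A$. It is \emph{maximally monotone} if no larger graph is
monotone. For such $A$ and for $\ve\ge0$, the \emph{Fitzpatrick function} and
the \emph{enlargement} are given by
\begin{align*}
F_A(z)&:=\sup_{w\in\gra A}\big([z,w]-c(w)\big),\\
\gra A_\ve&:=\{z\mid c(z-w)\ge-\ve\ \ \forall w\in\gra A\}
=\{z\mid F_A(z)\le c(z)+\ve\}.
\end{align*}
We call $A$ \emph{non-enlargeable} if $A_\ve=A$ for all $\ve\ge0$. Let
$\Sk(X)$ be the space of continuous linear maps $S\colon X\to X^*$ that are
\emph{skew}, meaning that $\scal x{Sx}=0$ for all $x$.

\begin{definition}\label{d:kappa}
The \emph{stability constant} $\kappa(X)$ is the infimum of the numbers
$C\ge0$ with the following property. Whenever $A\colon X\To X^*$ is maximally
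monotone, $x_0\in\inte\dom A$, $x_0^*\in Ax_0$, $\ve,\delta>0$ and
\begin{equation}\label{e:small}
A_\ve(x_0)\subseteq x_0^*+\delta B_{X^*},
\end{equation}
there is $S\in\Sk(X)$ such that
\begin{equation}\label{e:close}
Ax\subseteq x_0^*+S(x-x_0)+C\delta B_{X^*}
\quad\text{whenever}\quad\|x-x_0\|\le\frac{\ve}{2\delta}.
\end{equation}
As usual, $\inf\varnothing=+\infty$.
\end{definition}

The hypothesis \eqref{e:small} involves only one point and one $\ve$. The
ball in \eqref{e:close} always lies in $\dom A$, by Lemma~\ref{l:local}. Its
radius is discussed in Remark~\ref{r:radius}.

A map $U\colon X\to X^*$ is \emph{homogeneous} if $U(tx)=tUx$ for all
$t\in\RR$ and $x\in X$. Let $\Ho(X)$ be the space of homogeneous maps for which
$\|U\|:=\sup_{x\in B_X}\|Ux\|$ is finite. No continuity is assumed. The
\emph{skewness defect} of $U\in\Ho(X)$ is the least number $\Delta(U)$ such
that
\[
|\scal y{Ux}+\scal x{Uy}|\le\Delta(U)\|x\|\|y\|,\quad\forall x,y\in X.
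\]
If $\sum x_j=0$, the sum being finite or absolutely convergent, then
$\scal y{\sum Ux_j}=\sum(\scal y{Ux_j}+\scal{x_j}{Uy})$ for every $y$. Hence
\begin{equation}\label{e:zero}
\sum x_j=0\quad\Longrightarrow\quad
\Big\|\sum Ux_j\Big\|\le\Delta(U)\sum\|x_j\|.
\end{equation}
In particular, $\Delta(U)=0$ if and only if $U\in\Sk(X)$.

\begin{definition}
The \emph{Korn constant} $K(X)$ is the infimum of the numbers $C\ge0$ such that
\[
\dist\big(U,\Sk(X)\big)\le C\,\Delta(U),\quad\forall U\in\Ho(X).
\]
\end{definition}

The name refers to Korn's inequality, which bounds the distance from a vector
field to the infinitesimal rigid motions in terms of its symmetrized gradient.

A finite family of pairs $(x_j,y_j)\in X\times X$ is \emph{null} if
$\sum x_j\otimes y_j=0$, that is, if $\sum\beta(x_j,y_j)=0$ for every bilinear
form $\beta$ on $X$.

A \emph{twisted sum} of a Banach space $Y$ and $X$ is an exact sequence
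$0\to Y\to E\to X\to0$ of Banach spaces and continuous linear maps. It
\emph{splits} if the map $E\to X$ has a continuous linear right inverse. We
write $\Ext(X,Y)=0$ when all such sequences split; see \cite{CC23}. The space
$X$ has the \emph{bounded approximation property} if there is $\lambda$ such
that each finite subset of $X$ is fixed pointwise by a finite-rank operator
$P\colon X\to X$ with $\|P\|\le\lambda$. This is equivalent to the usual
definition \cite{JRZ}. For type and cotype we refer to \cite{DJT}.

\section{Auxiliary results}

We start with known results on monotone operators and on Banach spaces.

\begin{fact}[Fitzpatrick]\label{f:fitz}
\emph{(See \cite{Fitz}.)} If $A$ is maximally monotone, then $F_A$ is convex,
$F_A\ge c$ on $X\times X^*$, and $F_A=c$ on $\gra A$.
\end{fact}

\begin{fact}[Rockafellar]\label{f:rock}
\emph{(See \cite[Theorem~1]{Ro69}.)} If $A$ is maximally monotone and
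$\inte\dom A\ne\varnothing$, then $\inte\dom A=\inte\conv\dom A$, and $A$ is
locally bounded at each point of this set.
\end{fact}

The next fact explains the form of \eqref{e:close}.

\begin{fact}\label{f:ne}
\emph{(Combine \cite[Section~2]{Sv10} with \cite[Proposition~4.13]{BBY}; see
\cite{BI} for reflexive spaces.)} A maximally monotone operator $A$ with
$\inte\dom A\ne\varnothing$ is non-enlargeable if and only if there are
$S\in\Sk(X)$ and $z^*\in X^*$ such that $Ax=\{Sx+z^*\}$ for all $x\in X$.
\end{fact}

\begin{fact}\label{f:extend}
\emph{(See \cite[Chapter~4]{DJT} for (i) and (ii), and \cite{CC23} for
(iii).)} Let $Y$ and $Z$ be Banach spaces, and let $Z_0$ be a closed subspace
of $Z$. In each of the following cases, every continuous linear map
$u\colon Z_0\to Y$ has a linear extension to $Z$ of norm at most
$\lambda\|u\|$.
\begin{enumerate}
\item $Y$ is the dual of an $L^1$-space, and $\lambda=1$.
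\item $\dim Y=n$, and $\lambda=\sqrt n$ \emph{(Kadec--Snobar)}.
\item $\Ext(Z/Z_0,Y)=0$, and $\lambda$ is a suitable constant independent of $u$.
\end{enumerate}
\end{fact}

\begin{fact}\label{f:local}
\emph{(See \cite{FT,Pi82} for $p=2$, and \cite{MP} together with the
Hahn--Banach theorem for $p=\infty$.)} Let $X$ be infinite-dimensional. Suppose
that either $X$ has type greater than $1$ and $p=2$, or $X$ has no finite
cotype and $p=\infty$. Then there are linear maps $V_n\colon\ell_p^n\to X$ and
$T_n\colon X\to\ell_p^n$ with $T_nV_n=\Id$ and
$\sup_n\|T_n\|\|V_n\|<+\infty$.
\end{fact}

The following use of the Hahn--Banach theorem is familiar from the theory of
twisted sums; compare \cite{CC00}.

\begin{lemma}\label{l:HB}
Let $(w_\gamma)_{\gamma\in\Gamma}$ be a family in a real vector space $W$, and
let $f_\gamma\in\RR$ and $\rho_\gamma\ge0$. Suppose that
$\sum t_\gamma f_\gamma\le\sum|t_\gamma|\rho_\gamma$ for every finitely
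supported $t\colon\Gamma\to\RR$ with $\sum t_\gamma w_\gamma=0$. Then there is
a linear functional $\ell$ on $W$ such that
$|f_\gamma-\ell(w_\gamma)|\le\rho_\gamma$ for all $\gamma$.
\end{lemma}
\begin{proof}
Let $N$ be the kernel of $t\mapsto\sum t_\gamma w_\gamma$. Extend
$t\mapsto\sum t_\gamma f_\gamma$ from $N$ to a linear functional $g$ on all
finitely supported $t$, with $|g(t)|\le\sum|t_\gamma|\rho_\gamma$. The
functional $t\mapsto\sum t_\gamma f_\gamma-g(t)$ vanishes on $N$, so it equals
$\ell(\sum t_\gamma w_\gamma)$ for some linear $\ell$. Now evaluate at the unit
vectors.
\end{proof}

\begin{lemma}\label{l:null}
Let $U\colon X\to X^*$ be homogeneous and let $C\ge0$. The following are
equivalent.
\begin{enumerate}
\item There is a linear map $L\colon X\to X^*$ with $\|U-L\|\le C$.
\item $|\sum\scal{y_j}{Ux_j}|\le C\sum\|x_j\|\|y_j\|$ for every null family
$(x_j,y_j)$.
\end{enumerate}
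If they hold and $U\in\Ho(X)$, then $\dist(U,\Sk(X))\le2C+\frac12\Delta(U)$.
\end{lemma}
\begin{proof}
(i)$\Rightarrow$(ii): We have $\sum\scal{y_j}{Lx_j}=0$.

(ii)$\Rightarrow$(i): Lemma~\ref{l:HB}, applied to the family $(x\otimes y)$ in
$X\otimes X$, gives a linear functional $\ell$ with
$|\scal y{Ux}-\ell(x\otimes y)|\le C\|x\|\|y\|$. Then
$Lx:=\ell(x\otimes\cdot)$ belongs to $X^*$, and (i) holds.

If $U\in\Ho(X)$, then $L$ is continuous. Define $L^t$ by
$\scal y{L^tx}:=\scal x{Ly}$. Then $\|L+L^t\|\le\Delta(U)+2C$, and the skew map
$S:=\frac12(L-L^t)$ satisfies $\|U-S\|\le C+\frac12\|L+L^t\|$.
\end{proof}

In particular, if $K(X)<+\infty$, then every $U\in\Ho(X)$ and every null
family satisfy
\begin{equation}\label{e:test}
\Big|\sum\scal{y_j}{Ux_j}\Big|\le K(X)\,\Delta(U)\sum\|x_j\|\|y_j\|.
\end{equation}

\begin{lemma}\label{l:compl}
Let $V\colon Y\to X$ and $T\colon X\to Y$ be continuous linear maps between
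Banach spaces, with $TV=\Id$. Then $K(Y)\le\|T\|^2\|V\|^2K(X)$.
\end{lemma}
\begin{proof}
If $U\in\Ho(Y)$, then $\Delta(T^*UT)\le\|T\|^2\Delta(U)$. If $S\in\Sk(X)$, then
$V^*SV\in\Sk(Y)$ and $U-V^*SV=V^*(T^*UT-S)V$.
\end{proof}

For a function $h$ on $X\times X^*$, put $h^@(z):=\sup_w([z,w]-h(w))$. The last
lemma of this section is a form of the existence theorem for autoconjugate
functions of Svaiter \cite{Sv03} and Penot \cite{Pe03}. We give the argument
because our $h$ will not be convex.

\begin{lemma}\label{l:auto}
Let $h\colon X\times X^*\to\RR$ satisfy $h(z)+h(w)\ge[z,w]$ for all $z,w$. Then
there is a convex function $k\colon X\times X^*\to\RR$ such that $k\ge c$ and
$h^@\le k=k^@\le h$.
\end{lemma}
\begin{proof}
Consider the real functions $k\le h$ with $k(z)+k(w)\ge[z,w]$ for all $z,w$.
Each satisfies $k\ge c$ and $k\ge k^@$, and the pointwise infimum of a chain of
them is another. By Zorn's lemma there is a minimal one, $k$. Suppose that
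$k^@(z)<k(z)$ for some $z$. Since $k^@(z)\ge2c(z)-k(z)$, we also have
$c(z)<k(z)$. Lowering the single value $k(z)$ to $\max\{k^@(z),c(z)\}$ then
contradicts minimality. Thus $k=k^@$, so $k$ is convex. Finally, $k\le h$ gives
$k^@\ge h^@$.
\end{proof}

\section{Nearly Non-Enlargeable Operators}\label{s:stab}

We first describe what a single value of the enlargement says about the
operator nearby.

\begin{lemma}\label{l:local}
Let $A\colon X\To X^*$ be maximally monotone, with $0\in\inte\dom A$, $0\in A0$
and $A_1(0)\subseteq B_{X^*}$. Put $G:=\gra A\cap(\frac12B_X\times X^*)$. Then
the following hold.
\begin{enumerate}
\item $\inte B_X\subseteq\dom A$.
\item $0\le\scal a{a^*}\le1$ for every $(a,a^*)\in G$.
\item If $(0,v)\in\conv G$, then $\|v\|\le1$.
\item $G$ is bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $0\in A0$, we have $c\ge0$ on $\gra A$. The function $\psi:=F_A(0,\cdot)$
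is convex and nonnegative, and $\psi(0)=0$. By hypothesis, $\psi(v)\le1$
implies $\|v\|\le1$. If $1<\psi(v)<+\infty$, then $\psi(v/\psi(v))\le1$ by
convexity. Hence
\begin{equation}\label{e:psi}
\|v\|\le\max\{1,\psi(v)\},\quad\forall v\in X^*.
\end{equation}

(i): Let $f(x)$ be the infimum of $\sum\lambda_j\scal{a_j}{a_j^*}$ over all
convex combinations $\sum\lambda_j(a_j,a_j^*)$ of points of $\gra A$ with
$\sum\lambda_ja_j=x$. Then $f$ is convex, $f\ge0$, $f(0)=0$,
$\dom f=\conv\dom A$, and the Fenchel conjugate of $f$ is $\psi$. By
\eqref{e:psi}, the lower semicontinuous hull of $f$ satisfies
\[
\overline f(x)=\sup_{v\in X^*}\big(\scal xv-\psi(v)\big)\le1,
\quad\forall x\in B_X.
\]
So $B_X\subseteq\overline{\dom f}$. As $\dom f$ is convex with nonempty
interior, Fact~\ref{f:rock} gives
$\inte B_X\subseteq\inte\dom f=\inte\dom A$.

(ii): By Fact~\ref{f:rock}, $f$ is bounded near $0$, so it is continuous on
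$\inte\dom f$. Thus $f=\overline f\le1$ on $\inte B_X$. Convexity and $f(0)=0$
improve this to $f<1$ on $\inte B_X$.

Let $(a,a^*)\in G$, put $m:=\scal a{a^*}$, and let $\frac12<s<1$. Since
$f(-a/s)<1$, Fact~\ref{f:fitz} provides $w\in X^*$ with $F_A(-a/s,w)\le1$.
From $F_A\ge c$ we get $\scal aw\ge-s$. By convexity of $F_A$,
\[
\psi\Big(\frac{a^*+sw}{1+s}\Big)
\le\frac{F_A(a,a^*)+sF_A(-a/s,w)}{1+s}\le\frac{m+s}{1+s}.
\]
So \eqref{e:psi} yields $\|a^*+sw\|\le s+\max\{1,m\}$, and therefore
\[
m-s^2\le\scal a{a^*+sw}\le\tfrac12\big(s+\max\{1,m\}\big).
\]
Letting $s\downarrow\frac12$ gives $m\le\frac12+\frac12\max\{1,m\}$. Hence
$m\le1$.

(iii): By (ii) and Fact~\ref{f:fitz}, $F_A\le1$ on $\conv G$. Now use
\eqref{e:psi}.

(iv): Choose $0<\rho\le\frac12$ and $M$ with $A(\rho B_X)\subseteq MB_{X^*}$.
Let $(a,a^*)\in G$, $b\in\rho B_X$ and $b^*\in Ab$. Monotonicity gives
$\scal b{a^*}\le\scal a{a^*}+\scal{b-a}{b^*}\le1+M$. Thus
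$\|a^*\|\le(1+M)/\rho$.
\end{proof}

\begin{proposition}\label{p:AtoU}
Let $A$ and $G$ be as in Lemma~\ref{l:local}. Then there is $U\in\Ho(X)$ such
that $\Delta(U)\le8$ and $\|a^*-Ua\|\le3$ for every $(a,a^*)\in G$.
\end{proposition}
\begin{proof}
For each $u$ with $\|u\|=\frac12$, choose $\alpha(u)\in Au$. Put
$Uu:=\frac12(\alpha(u)-\alpha(-u))$, and extend $U$ to $X$ by homogeneity. By
Lemma~\ref{l:local}(iv), $U\in\Ho(X)$.

Let $\|u\|=\|w\|=\frac12$. Monotonicity and Lemma~\ref{l:local}(ii) give
$\scal w{\alpha(u)}+\scal u{\alpha(w)}\le2$. Averaging this with the same
inequality for $-u$ and $-w$, we get $\scal w{Uu}+\scal u{Uw}\le2$. The left
side changes sign with $w$, so $\Delta(U)\le8$.

Let $(a,a^*)\in G$, and write $a=tu$ with $\|u\|=\frac12$ and $0\le t\le1$. Put
$v:=\frac12(\alpha(u)+\alpha(-u))$. Then $(0,v)\in\conv G$, and also
\[
\big(0,\tfrac12(a^*-Ua+v)\big)
=\tfrac12(a,a^*)+\tfrac{1-t}4\big(u,\alpha(u)\big)
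+\tfrac{1+t}4\big(-u,\alpha(-u)\big)\in\conv G.
\]
Two applications of Lemma~\ref{l:local}(iii) give $\|a^*-Ua\|\le3$.
\end{proof}

For the converse we must correct an almost skew map, which need be neither
monotone nor continuous, to a monotone operator.

\begin{proposition}[Monotone correction]\label{p:UtoA}
Let $U\in\Ho(X)$ with $\Delta(U)\le1$. Then there is a maximally monotone
operator $A\colon X\To X^*$ with the following properties.
\begin{enumerate}
\item For every $x\in X$ there is $x^*\in Ax$ with $\|x^*-Ux\|\le6\|x\|$. In
particular, $\dom A=X$ and $0\in A0$.
\item $A_\ve(0)\subseteq\sqrt{26\ve}\,B_{X^*}$ for every $\ve\ge0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $h(x,x^*):=\|x\|^2+\frac12\|x^*-Ux\|^2$. For $z=(x,x^*)$ and $w=(y,y^*)$,
\[
[z,w]\le\|x\|\|y^*-Uy\|+\|y\|\|x^*-Ux\|+\|x\|\|y\|\le h(z)+h(w).
\]
Take $k$ from Lemma~\ref{l:auto}, and let $M:=\{z\mid k(z)=c(z)\}$. Since
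$k(z)+k(w)\ge[z,w]$, the set $M$ is monotone. Let $A$ be any maximally monotone
operator with $M\subseteq\gra A$.

(i): Fix $x\in X$. We first find $x^*$ with $(x,x^*)\in M$, by the argument
behind Ghoussoub's self-dual variational principle \cite{Gh}. The function
\[
p(y):=\inf_{v\in X^*}\big(k(x+y,v)-\scal xv\big)
\]
is convex, and $p(0)\ge0$ because $k\ge c$. The choice $v=U(x+y)$ shows that
$p$ is bounded above on $B_X$. So $p$ is continuous at $0$ and has a
subgradient $x^*$ there. Consequently
$k(x+y,v)-\scal xv\ge\scal y{x^*}$ for all $y$ and $v$. This says that
$k^@(x,x^*)\le\scal x{x^*}$. As $k^@=k\ge c$, we obtain $(x,x^*)\in M$.

Put $r:=\|x\|$ and $d:=\|x^*-Ux\|$. Write a general point of $X\times X^*$ as
$(y,Uy+v)$, and use $\scal x{Uy}\ge-\scal y{Ux}-r\|y\|$. This gives
\begin{align*}
\scal x{x^*}=k(x,x^*)&\ge h^@(x,x^*)\\
&\ge\sup_{y}\big(\scal y{x^*-Ux}-r\|y\|-\|y\|^2\big)
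+\sup_v\big(\scal xv-\tfrac12\|v\|^2\big)\\
&=\tfrac14\max\{d-r,0\}^2+\tfrac12r^2.
\end{align*}
On the other hand, $|\scal x{Ux}|\le\frac12r^2$, so that
\begin{equation}\label{e:upper}
\scal x{x^*}\le rd+\tfrac12r^2.
\end{equation}
Hence $\max\{d-r,0\}^2\le4rd$, which forces $d\le6r$.

(ii): Let $v\in A_\ve(0)$. For $x\in X$ and $x^*$ as above, \eqref{e:upper}
gives
\[
\scal xv\le\ve+\scal x{x^*}\le\ve+\tfrac{13}2\|x\|^2.
\]
Maximizing $\scal xv-\frac{13}2\|x\|^2$ over $x$, we get $\|v\|^2/26\le\ve$.
\end{proof}

These two propositions yield our main characterization.

\begin{theorem}\label{t:main}
For every Banach space $X$,
\[
\kappa(X)\le4K(X)+3\qquad\text{and}\qquad K(X)\le52\,\kappa(X)+6.
\]
In particular, $\kappa(X)$ is finite if and only if $K(X)$ is finite.
\end{theorem}
\begin{proof}
Let $C>K(X)$, and let $A,x_0,x_0^*,\ve,\delta$ be as in
Definition~\ref{d:kappa}. The operator with graph
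\begin{equation}\label{e:rescale}
\Big\{\Big(\frac\delta\ve(x-x_0),\frac1\delta(x^*-x_0^*)\Big)\ \Big|\
(x,x^*)\in\gra A\Big\}
\end{equation}
satisfies the hypotheses of Lemma~\ref{l:local}. Take $U$ from
Proposition~\ref{p:AtoU}, and choose $S\in\Sk(X)$ with $\|U-S\|\le8C$. Then
$\|a^*-Sa\|\le3+4C$ for all $(a,a^*)\in G$. This is \eqref{e:close}, with the
constant $4C+3$ and the skew operator $(\delta^2/\ve)S$.

Now let $C>\kappa(X)$, and let $U\in\Ho(X)$ with $\Delta(U)\le1$. The operator
$A$ of Proposition~\ref{p:UtoA} satisfies \eqref{e:small} with
$(x_0,x_0^*)=(0,0)$, $\ve=104$ and $\delta=52$. Here $\ve/(2\delta)=1$, so
there is $S\in\Sk(X)$ with $Ax\subseteq Sx+52CB_{X^*}$ for all $x\in B_X$. By
Proposition~\ref{p:UtoA}(i), $\|U-S\|\le52C+6$.
\end{proof}

When the linear estimate \eqref{e:close} fails, no weaker estimate can replace
it.

\begin{corollary}\label{c:dich}
Suppose that $\kappa(X)=+\infty$, and let $\ve,\delta,r,R>0$ be arbitrary. Then
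there is a maximally monotone operator $A$ with $\dom A=X$, $0\in A0$ and
$A_\ve(0)\subseteq\delta B_{X^*}$, such that no non-enlargeable operator $N$
satisfies
\[
Ax\subseteq Nx+RB_{X^*},\quad\forall x\in rB_X.
\]
\end{corollary}
\begin{proof}
Put $t:=\delta^2/(26\ve)$. By Theorem~\ref{t:main} there is $U\in\Ho(X)$ with
$\Delta(U)\le1$ and $\dist(U,\Sk(X))>6+2R/(tr)$. Let $A'$ be the operator given
by Proposition~\ref{p:UtoA}, and put $A:=tA'$. Then
$A_\ve(0)=tA'_{\ve/t}(0)\subseteq\delta B_{X^*}$.

An operator $N$ as in the statement would have $rB_X\subseteq\dom N$. By
Fact~\ref{f:ne}, $N=S+z^*$ with $S\in\Sk(X)$, and $\|z^*\|\le R$ because
$0\in A0$. Proposition~\ref{p:UtoA}(i) then gives $\|tUx-Sx\|\le6tr+2R$
whenever $\|x\|=r$. This contradicts the choice of $U$.
\end{proof}

\subsection{Limiting cases and remarks}

\begin{remark}\label{r:radius}
The radius in \eqref{e:close} is the largest that makes sense, up to a factor
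$2$. Indeed, the normal cone operator $A$ of $(\ve/\delta)B_X$ has
$A_\ve(0)=\delta B_{X^*}$ by \cite[Example~4.8]{BBY}, and it is empty outside
that ball. On the other hand, Corollary~\ref{c:dich} shows that a smaller
radius would single out the same class of spaces.
\end{remark}

The geometry of $X$ matters only because $\ve$ is fixed. If one $\delta$ serves
for all $\ve$, as it does for the subdifferential of the norm at the origin
\cite[Example~4.9]{BBY}, then the method of Hyers \cite{Hy} gives a positive
answer in every space.

\begin{proposition}
Let $A\colon X\To X^*$ be maximally monotone, with $0\in\inte\dom A$ and
$0\in A0$. Let $\delta>0$, and suppose that $A_\ve(0)\subseteq\delta B_{X^*}$
for every $\ve>0$. Then there is $S\in\Sk(X)$ such that
$\varnothing\ne Ax\subseteq Sx+\delta B_{X^*}$ for all $x\in X$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{l:local} to \eqref{e:rescale} for every $\ve$. We find that
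$\dom A=X$, that $A$ is bounded on bounded sets, that
$0\le\scal x{x^*}\le2\delta\|x\|$ on $\gra A$, and that
\begin{equation}\label{e:fibre}
(0,v)\in\conv\gra A\quad\Longrightarrow\quad\|v\|\le\delta.
\end{equation}
Let $\alpha$ be a selection of $A$. By \eqref{e:fibre},
$\|\alpha(x+y)-\alpha(x)-\alpha(y)\|\le5\delta$ for all $x,y$. Hence
$Sx:=\lim_n2^{-n}\alpha(2^nx)$ exists, is additive in $x$, and lies within
$5\delta$ of $\alpha(x)$. Being bounded on $B_X$, the map $S$ is linear and
continuous. It is skew because
$0\le\scal x{2^{-n}\alpha(2^nx)}\le2^{1-n}\delta\|x\|$. For $x^*\in Ax$,
\eqref{e:fibre} gives $\|x^*+2^{-n}\alpha(-2^nx)\|\le(1+2^{-n})\delta$. Let
$n\to\infty$.
\end{proof}

\subsection{Applications of twisted sums}

Let $q\colon\ell^1(B_X)\to X$ be the quotient map $q(t):=\sum_{x\in B_X}t_xx$.

\begin{proposition}\label{p:extend}
Suppose that every continuous linear map $u\colon\ker q\to X^*$ has a linear
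extension to $\ell^1(B_X)$ of norm at most $\lambda\|u\|$. Then
$K(X)\le2\lambda+\frac12$ and $\kappa(X)\le8\lambda+5$.
\end{proposition}
\begin{proof}
Let $U\in\Ho(X)$, and define $\overline U\colon\ell^1(B_X)\to X^*$ by
$\overline U(t):=\sum t_xUx$. By \eqref{e:zero}, the restriction of
$\overline U$ to $\ker q$ has norm at most $\Delta(U)$. Let $W$ be an extension
of this restriction with $\|W\|\le\lambda\Delta(U)$. Then $\overline U-W=Lq$ for
a linear map $L\colon X\to X^*$. Evaluating at the unit vectors gives
$\|U-L\|\le\lambda\Delta(U)$. Now apply Lemma~\ref{l:null} and
Theorem~\ref{t:main}.
\end{proof}

\begin{corollary}\label{c:L1}
If $X=L^1(\mu)$, then $\kappa(X)\le13$. If $\dim X=n$, then
$\kappa(X)\le8\sqrt n+5$.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{p:extend} with Fact~\ref{f:extend}(i) and (ii).
\end{proof}

The map $\Omega'$ in the next proof is a finite-dimensional case of the dual
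map of Cabello S\'anchez and Castillo \cite{CC00}.

\begin{theorem}\label{t:ext}
The following hold.
\begin{enumerate}
\item If $\Ext(X,X^*)=0$, then $\kappa(X)<+\infty$.
\item If $X$ has the bounded approximation property and
$\kappa(X\times X)<+\infty$, then $\Ext(X,X^*)=0$.
\item If $X$ has the bounded approximation property and is isomorphic to
$X\times X$, then $\kappa(X)<+\infty$ if and only if $\Ext(X,X^*)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{t:main} and Lemma~\ref{l:compl}, finiteness of $\kappa$ is
preserved by isomorphisms. So (iii) follows from (i) and (ii), and we may give
$X\times X$ the norm $\|x\|+\|y\|$.

(i): Combine Proposition~\ref{p:extend} with Fact~\ref{f:extend}(iii).

(ii): Let $0\to X^*\to E\stackrel{\pi}{\to}X\to0$ be a twisted sum, and identify
$X^*$ with $\ker\pi$. Choose a linear right inverse $\ell$ of $\pi$. By the open
mapping theorem, choose also a homogeneous right inverse $\sigma$ that is
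bounded on $B_X$. The map $\Omega:=\sigma-\ell\colon X\to X^*$ is homogeneous,
and it is bounded on the unit ball of each finite-dimensional subspace.
Moreover, there is $M$ such that every finite family satisfies
\begin{equation}\label{e:Omega}
\sum x_j=0\quad\Longrightarrow\quad
\Big\|\sum\Omega x_j\Big\|\le M\sum\|x_j\|.
\end{equation}

Let $\lambda$ be the constant in the bounded approximation property. Fix a null
family $(x_j,y_j)$ in $X$. Take a finite-rank operator $P$ with
$\|P\|\le\lambda$ that fixes every $x_j$ and $y_j$, and put $F:=P(X)$. For each
$y\in F$, \eqref{e:Omega} and Lemma~\ref{l:HB} provide $\Omega'y\in F^*$ such
that
\begin{equation}\label{e:dual}
|\scal y{\Omega x}+\scal x{\Omega'y}|\le M\|x\|\|y\|,\quad\forall x\in F.
\end{equation}
By making one choice on each line through the origin, we may take $\Omega'$ to
be homogeneous. It is bounded on $B_F$ by \eqref{e:dual}. Define
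$U\in\Ho(X\times X)$ by
\[
\big\langle(x',y'),U(x,y)\big\rangle
:=\scal{Py'}{\Omega Px}+\scal{Px'}{\Omega'Py}.
\]
By \eqref{e:dual},
\[
\big|\langle(x',y'),U(x,y)\rangle+\langle(x,y),U(x',y')\rangle\big|
\le M\lambda^2\big(\|x\|\|y'\|+\|x'\|\|y\|\big),
\]
so $\Delta(U)\le M\lambda^2$. The pairs $\big((x_j,0),(0,y_j)\big)$ form a null
family in $X\times X$. Hence \eqref{e:test} gives
\[
\Big|\sum\scal{y_j}{\Omega x_j}\Big|
\le M\lambda^2K(X\times X)\sum\|x_j\|\|y_j\|.
\]
The constant is finite by Theorem~\ref{t:main}, and it does not depend on the
null family. By Lemma~\ref{l:null}, there is a linear map $L\colon X\to X^*$
with $\|\Omega-L\|<+\infty$. Then $\ell+L=\sigma-(\Omega-L)$ is a continuous
linear right inverse of $\pi$.
\end{proof}

\section{Growth of the stability constant}\label{s:growth}

We begin by showing that the order $\sqrt n$ in Corollary~\ref{c:L1} is
attained. Eigenspaces of Hadamard matrices have served as badly complemented
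subspaces since Sobczyk \cite{So}. Testing a subspace and its annihilator
against the identity matrix is a device also found in the theory of tensor
codes; see \cite{KaPa}.

\begin{proposition}\label{p:had}
Let $N=2^k$ with $k\ge1$. There is an $N$-dimensional normed space $X$ with
$K(X)\ge\frac12\sqrt N-2$.
\end{proposition}
\begin{proof}
Let $H$ be the $k$-th Kronecker power of
$\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. It is symmetric,
has entries $\pm1$ and trace $0$, and satisfies $H^2=N\Id$. So its eigenspaces
$E_\pm$, for the eigenvalues $\pm\sqrt N$, are orthogonal complements of
dimension $N/2$. Let $Q_\pm$ be the orthogonal projections onto them. Give
$\RR^N\times\RR^N$ the norm $\|u\|_1+\|v\|_1$, and let
\[
X:=(\RR^N\times\RR^N)/(E_+\times E_-),
\]
with quotient map $\pi$. The dot product identifies $X^*$ with $E_-\times E_+$.

For each $x\in X$ choose a representative $(u_x,v_x)$ of least norm, depending
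homogeneously on $x$. Define $U\in\Ho(X)$ by
\[
Ux:=(HQ_-v_x,\ HQ_+u_x).
\]
The matrices $HQ_\pm$ are symmetric and their sum is $H$. Hence
\[
\scal y{Ux}+\scal x{Uy}=u_y\cdot Hv_x+u_x\cdot Hv_y.
\]
The modulus of the right side is at most
$\|u_y\|_1\|v_x\|_1+\|u_x\|_1\|v_y\|_1\le\|x\|\|y\|$. Thus $\Delta(U)\le1$.

Let $e_1,\dots,e_N$ be the unit vectors, and put $x_j:=\pi(e_j,0)$ and
$y_j:=\pi(0,e_j)$. These points lie in $B_X$. They form a null family, because
for $(f,g)$ and $(f',g')$ in $E_-\times E_+$ we have
\[
\sum_j\scal{x_j}{(f,g)}\scal{y_j}{(f',g')}=f\cdot g'=0.
\]
The vector $w_j:=u_{x_j}-e_j$ lies in $E_+$, and $\|w_j\|_1\le2$. Therefore
\[
\sum_j\scal{y_j}{Ux_j}=\operatorname{tr}(HQ_+)+\sum_je_j\cdot Hw_j
\ge\tfrac12N\sqrt N-2N.
\]
By \eqref{e:test}, the left side is at most $NK(X)$.
\end{proof}

Spaces of type $2$ behave much better. Let $g_1,g_2,\dots$ be independent
standard Gaussian variables, and let $\tau(X)$ be the least constant such that
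$\EE\|\sum g_jx_j\|^2\le\tau(X)^2\sum\|x_j\|^2$ for all finite families in $X$.
The dyadic step in the next proof is adapted from \cite{ELP}.

\begin{proposition}\label{p:type}
If $\dim X=n$, then $K(X)\le6\,\tau(X)^2\lceil\log_2(n^2+1)\rceil+\frac12$.
\end{proposition}
\begin{proof}
Put $\tau:=\tau(X)$ and $d:=\lceil\log_2(n^2+1)\rceil$. Let $U\in\Ho(X)$ with
$\Delta(U)\le1$. By Lemma~\ref{l:null}, homogeneity and a change of signs, it
suffices to prove that $\sum t_j\scal{y_j}{Ux_j}\le3\tau^2d$ whenever the $x_j$
and $y_j$ are unit vectors and
\[
t_j\ge0,\qquad\sum t_j=1,\qquad\sum t_j\,x_j\otimes y_j=0.
\]
For fixed vectors, these conditions on $t$ define a polytope whose vertices
have at most $n^2+1$ nonzero coordinates. We may assume that $t$ is a vertex.
Replace $(x_j,y_j)$ by $\sqrt{t_j}\,(x_j,y_j)$, and add or delete zero pairs.
We obtain a null family indexed by $I_0:=\{1,\dots,2^d\}$, with
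$\|x_j\|^2=\|y_j\|^2=t_j$, and we must show that
\begin{equation}\label{e:goal}
\sum_{j\in I_0}\scal{y_j}{Ux_j}\le3\tau^2d.
\end{equation}

We may also assume that $U$ is Borel measurable. Indeed, let $\eta>0$, and take
a finite symmetric $\eta$-net of the unit sphere that contains the directions
of the nonzero $x_j$. Let $\rho$ be an odd Borel retraction of the sphere onto
this net which moves each point by at most $\eta$. The homogeneous extension of
$U\circ\rho$ is Borel, agrees with $U$ at every $x_j$, and has skewness defect
at most $1+2\eta\|U\|$. So the general case follows from the Borel case by
normalizing and letting $\eta\to0$.

For $I\subseteq I_0$, put
\[
\xi_I:=\sum_{j\in I}g_jx_j,\qquad\zeta_I:=\sum_{j\in I}g_jy_j,\qquad
\Phi(I):=\EE\scal{\zeta_I}{U\xi_I}.
\]
By homogeneity, $\Phi(\{j\})=\scal{y_j}{Ux_j}$. The vectors $\xi_{I_0}$ and
$\zeta_{I_0}$ are centered and jointly Gaussian, with cross-covariance
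$\sum x_j\otimes y_j=0$. Hence they are independent, and $\Phi(I_0)=0$.

Let $I$ and $J$ be disjoint. By independence,
$\EE\scal{\zeta_I}{U\xi_J}=\EE\scal{\zeta_J}{U\xi_I}=0$. So \eqref{e:zero} and
the Cauchy--Schwarz inequality give
\begin{align*}
|\Phi(I\cup J)-\Phi(I)-\Phi(J)|
&=\big|\EE\scal{\zeta_{I\cup J}}{U\xi_{I\cup J}-U\xi_I-U\xi_J}\big|\\
&\le\EE\Big[\|\zeta_{I\cup J}\|
\big(\|\xi_{I\cup J}\|+\|\xi_I\|+\|\xi_J\|\big)\Big]\\
&\le3\tau^2\sum_{j\in I\cup J}t_j.
\end{align*}
Halve $I_0$ repeatedly until only singletons remain. Each of the $d$ levels
contributes an error of at most $3\tau^2$. This proves \eqref{e:goal}.
\end{proof}

For the matching lower bound, regard an $m$-dimensional complex Hilbert space
as a real one, by taking the real part of its inner product. Two complex
orthonormal bases $(b_k)$ and $(b_k')$ are \emph{unbiased} if the complex inner
product of $b_k$ and $b_l'$ has modulus $m^{-1/2}$ for all $k,l$. They give real
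orthonormal bases $\mathcal B:=\{b_k,\ii b_k\}_k$ and
$\mathcal B':=\{b_k',\ii b_k'\}_k$. For every real-linear operator $L$ on the
space,
\begin{equation}\label{e:trace}
\sum_{b\in\mathcal B}\scal{\ii b}{Lb}=\sum_{b\in\mathcal B'}\scal{\ii b}{Lb},
\end{equation}
since both sides equal the real trace of $-\ii L$.

\begin{proposition}\label{p:KP}
If $2\le p\le\infty$ and $m$ is odd, then $K(\ell_p^{2m})\ge\frac18\log m$.
\end{proposition}
\begin{proof}
Give $\CC^m$ the inner product $\frac1m\sum z_j\overline{w_j}$, with norm
$\|\cdot\|_H$. Let $X$ be the same real vector space, normed by
$(\frac1{2m}\sum|t_j|^p)^{1/p}$, where $t_1,\dots,t_{2m}$ are the real and
imaginary parts of the entries. For $p=\infty$ take $\max|t_j|$. Then $X$ is
isometric to $\ell_p^{2m}$, and $\|\cdot\|_H\le\sqrt2\,\|\cdot\|_X$. The
orthonormal bases
\[
b_k:=\big(e^{2\pi\ii jk/m}\big)_{j=1}^m,\qquad
b_k':=\big(e^{2\pi\ii(j^2+jk)/m}\big)_{j=1}^m
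\]
are unbiased, because $|\sum_je^{2\pi\ii(j^2+aj)/m}|=\sqrt m$ for every integer
$a$ when $m$ is odd. Moreover, $\mathcal B\cup\mathcal B'\subseteq B_X$.

For $x=\sum x_kb_k$, put
\[
\Omega x:=\sum_{x_k\ne0}\ii\,x_k\log\frac{\|x\|_H}{|x_k|}\;b_k.
\]
This is $\ii$ times the Kalton--Peck map \cite{KP}, up to sign. Define
$U\in\Ho(X)$ by $\scal y{Ux}:=\scal y{\Omega x}_H$, using the real inner
product. If $\|x\|_H=\|y\|_H=1$, then
\[
|\scal y{Ux}+\scal x{Uy}|
=\Big|\sum_{x_ky_k\ne0}\operatorname{Im}(x_k\overline{y_k})
\log\frac{|x_k|}{|y_k|}\Big|\le1,
\]
since $st|\log(s/t)|\le\frac12(s^2+t^2)$ for $s,t>0$. Hence $\Delta(U)\le2$.

By \eqref{e:trace}, the pairs $(b,\ii b)$ with $b\in\mathcal B'$, together with
the pairs $(b,-\ii b)$ with $b\in\mathcal B$, form a null family of $4m$ pairs
in $B_X\times B_X$. We have $\scal{\ii b}{Ub}=0$ for $b\in\mathcal B$, and
$\scal{\ii b}{Ub}=\frac12\log m$ for $b\in\mathcal B'$. So \eqref{e:test} gives
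$m\log m\le8mK(X)$.
\end{proof}

We now translate these bounds back into statements about enlargements. Write
$a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for all
large $n$.

\begin{theorem}[Sharp orders of growth]\label{t:growth}
The following hold.
\begin{enumerate}
\item $\kappa(\ell_1^n)\le13$ for all $n$.
\item $\kappa(\ell_p^n)\asymp\log n$ for each fixed $p$ with $2\le p<\infty$.
\item $\sup\{\kappa(X)\mid\dim X=n\}\asymp\sqrt n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Corollary~\ref{c:L1} contains (i) and the upper bound in (iii). For the rest,
Theorem~\ref{t:main} allows us to replace $\kappa$ by $K$.

(ii): The upper bound follows from Proposition~\ref{p:type} and the standard
estimate $\tau(\ell_p^n)\le\sqrt p$. For $n\ge6$, choose an odd $m$ with
$n/4\le m\le n/2$. Lemma~\ref{l:compl} and Proposition~\ref{p:KP} give
$K(\ell_p^n)\ge\frac18\log(n/4)$.

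(iii): For $n\ge2$, choose $N=2^k$ with $n/2<N\le n$. Let $X$ be the
$\ell_1$-sum of $\ell_1^{n-N}$ and the space in Proposition~\ref{p:had}. By
Lemma~\ref{l:compl}, $K(X)\ge\sqrt{n/8}-2$.
\end{proof}

\begin{theorem}\label{t:unstable}
Let $X$ be infinite-dimensional, and suppose that $X$ has type greater than $1$
or has no finite cotype. Then $\kappa(X)=+\infty$, and the conclusion of
Corollary~\ref{c:dich} holds. This applies to all infinite-dimensional
superreflexive spaces and to all spaces containing $c_0$.
\end{theorem}
\begin{proof}
By Fact~\ref{f:local}, Lemma~\ref{l:compl} and Proposition~\ref{p:KP}, we have
$K(X)=+\infty$. Apply Theorem~\ref{t:main}.
\end{proof}

\begin{remark}
Theorem~\ref{t:unstable} does not cover spaces of trivial type and finite
cotype. The criteria of Section~\ref{s:stab} may be hard to check there, and we
have not decided whether $\kappa$ can be finite for an infinite-dimensional
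reflexive space. Nor have we determined the order of $\kappa(\ell_p^n)$ for
$1<p<2$ or for $p=\infty$.
\end{remark}

We finish with a single explicit operator whose enlargements are small at every
point and for every $\ve$. It is built from truncations of the nonlinearity in
the logarithmic Schr\"odinger equation. The first inequality in \eqref{e:CH}
below is essentially that of Cazenave and Haraux \cite{CH}.

\begin{example}[Compact enlargements]\label{e:compact}
Let $X$ be the $\ell^2$-sum of the Euclidean spaces $\CC^m$, $m\ge2$. We regard
$X$ as a real Hilbert space and identify it with its dual. Let $\theta_m(r)$ be
the point of $[0,\log m]$ nearest to $\log(1/r)$, with $\theta_m(0):=\log m$.
For $x=(x_{m,j})_{m\ge2,\,1\le j\le m}$, define
\[
(Ax)_{m,j}:=\frac{1+\ii\,\theta_m(|x_{m,j}|)}{\log m}\,x_{m,j},
\qquad(Dx)_{m,j}:=\frac{x_{m,j}}{\sqrt{\log m}}.
\]
Then $D$ is a compact linear operator, and the following hold.
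\begin{enumerate}
\item $A\colon X\to X$ is Lipschitz and maximally monotone.
\item $A_\ve(x)\subseteq Ax+\sqrt{8\ve}\,D(B_X)$ for all $x\in X$ and
$\ve\ge0$. In particular, every set $A_\ve(x)$ is norm compact.
\item If $L\colon X\to X$ is continuous and linear, and $W\subseteq X$ is
nonempty and open, then $(A-L)(W)$ is not relatively compact.
\end{enumerate}
Thus, by Fact~\ref{f:ne}, there is no nonempty open set on which $A$ is a
compact perturbation of a non-enlargeable operator.
\end{example}
\begin{proof}
(i): Put $\omega_m(z):=\ii z\,\theta_m(|z|)$ for $z\in\CC$. If $|w|\le|z|$,
write
\[
\omega_m(z)-\omega_m(w)=\ii(z-w)\theta_m(|z|)
+\ii w\big(\theta_m(|z|)-\theta_m(|w|)\big).
\]
The first term is orthogonal to $z-w$. The second vanishes if $w=0$, and
otherwise has modulus at most $|w|\log(|z|/|w|)\le|z-w|$. Hence
\begin{equation}\label{e:CH}
\begin{aligned}
|\scal{z-w}{\omega_m(z)-\omega_m(w)}|&\le|z-w|^2,\\
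|\omega_m(z)-\omega_m(w)|&\le(1+\log m)|z-w|.
\end{aligned}
\end{equation}
It follows that $A$ maps $X$ into $X$, is $4$-Lipschitz, and satisfies
\begin{equation}\label{e:strain}
0\le\scal{x-y}{Ax-Ay}\le2\|D(x-y)\|^2,\quad\forall x,y\in X.
\end{equation}
A continuous monotone map defined on all of $X$ is maximally monotone.

(ii): Let $Ax+v\in A_\ve(x)$ and $h\in X$. Testing against the point $x+th$ and
using \eqref{e:strain}, we get $t\scal hv\le\ve+2t^2\|Dh\|^2$ for all $t>0$.
Hence $\scal hv\le\sqrt{8\ve}\,\|Dh\|$. The right side is the support function
of the compact convex set $\sqrt{8\ve}\,D(B_X)$, which therefore contains $v$.
Finally, $A_\ve(x)$ is closed by its definition.

(iii): Suppose that $(A-L)(W)$ is relatively compact. The set $W$ contains a
ball $x+\rho B_X$, with $x$ finitely supported and $0<\rho\le1$. Let $P_m$ be
the projection onto the block $\CC^m$. Since $P_m\to0$ uniformly on compact
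sets,
\[
\eta_m:=\sup_{\|h\|\le\rho}\big\|P_m\big((A-L)(x+h)-(A-L)x\big)\big\|
\longrightarrow0.
\]
Let $m\ge\rho^{-2}$ be so large that $P_mx=0$. For $h$ in the block $\CC^m$ with
$\|h\|\le\rho$, we then have $\|Ah-P_mLh\|\le\eta_m$.

The standard basis and the Fourier basis of this block are unbiased. Let
$\mathcal B$ and $\mathcal B'$ be the corresponding real bases. Since
$1/m\le\rho/\sqrt m\le\rho\le1$,
\[
\scal{\ii b}{A(\rho b)}=
\begin{cases}
\rho\log(1/\rho)/\log m,&\text{if }b\in\mathcal B;\\
\rho\log(\sqrt m/\rho)/\log m,&\text{if }b\in\mathcal B'.
\end{cases}
\]
These two values differ by $\rho/2$. By \eqref{e:trace}, however, the averages
of $\scal{\ii b}{P_mL(\rho b)}$ over $\mathcal B$ and over $\mathcal B'$ are
equal. Therefore $\rho/2\le2\eta_m$ for all large $m$, a contradiction.
\end{proof}

\end{document}
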